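# Certified Privacy Noise: Dimension-Free Private and Byzantine-resilient Federated Learning without Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning without a trusted server, every worker adds its own Gaussian noise. A Byzantine worker can choose that noise and aim it at the model. Xiang, Wang, Lin and Wang proposed to use the noise as a defense, by checking that each upload is a bounded vector plus genuine noise. Tests of ordinary noisy uploads cannot enforce this. We give a protocol that does.

With any fraction of Byzantine workers bounded away from one half, the output equals the honest mean, plus Gaussian noise of the attack-free variance, plus a shift whose norm does not depend on the dimension. The privacy parameter is within a factor $1+\xi$ of that of the Gaussian mechanism, for any fixed $\xi>0$. The attacker may be computationally unbounded.

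We also prove that the attacker's contribution to the shift is optimal up to a logarithmic factor. For strongly convex losses, the attacked model stays within a dimension-free distance of an attack-free private model, which also limits backdoors. The protocol runs in polynomial time, but the degree is large, so the result is theoretical.

## 1 Introduction

Federated learning (FL) faces two threats. The server may learn about private records, and some workers may send false updates. The usual answer to the first is differential privacy (DP): each worker adds $\mathcal N(0,\sigma^2I_d)$ noise to its gradient. This makes the second threat worse. The noise has norm about $\sigma\sqrt d$, and an attacker can put anything of that size in its place [2].

Spectral aggregation reduces the effect of $f$ attackers among $n$ workers to about $\sigma\sqrt{fd}/n$ when $d\ge n$ [3]. This is below the norm of the averaged noise, so it costs nothing in a worst-case Euclidean analysis. But genuine noise has size only $\sigma/\sqrt n$ in any given direction, which is why private training can succeed on large models [24, 25]. The attacker's shift can lie entirely in one harmful direction.

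Xiang et al. [1] identified the property that would remove this problem: every accepted upload should be a norm-bounded vector plus DP noise. Their goal was to match the *Reference Accuracy*, meaning that of private training with no attacker. They sought the property through a norm test and a Kolmogorov–Smirnov test. We ask whether any protocol can guarantee it without computational assumptions.

**Contributions:** Let $\alpha=f/n$, and let honest gradients lie within distance $\nu$ of each other.

**1) Certified noise.** We give a two-round protocol whose output, under every attack and with high probability, is
$$Y=\bar g+z+b,\qquad z\sim\mathcal N\Big(0,\frac{\sigma^2}{n-f}I_d\Big),\qquad \|b\|=O\big(\alpha\nu+(\alpha+n^{-1/2})\,\sigma\sqrt L\big).$$
Here $\bar g$ is the honest mean and $L$ is a logarithm that does not involve $d$. Privacy is almost exactly that of the Gaussian mechanism (Theorems 3 and 4). The single-upload property sought in [1] can be enforced for any number of attackers (Theorem 2).

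**2) Lower bounds.** No aggregation rule for ordinary Gaussian uploads has a nontrivial dimension-free bias (Theorem 1). No private protocol avoids the terms $\alpha\nu$ and $\alpha\sigma$, up to logarithms (Theorem 6).

**3) Comparison with the reference model.** For convex losses, the whole attacked trajectory can be coupled to the attack-free one. For non-convex losses, we obtain a convergence bound with no explicit dependence on $d$ (Theorem 5).

## 2 Background and Preliminaries

### 2.1 Federated Learning

In each iteration the server broadcasts a model $w$. Worker $i$ computes a vector $g_i\in\mathbb R^d$, usually the gradient of its local loss $F_i$. Let $H$ be the set of honest workers and $h=|H|\ge n-f$. The server wants $\bar g=\frac1h\sum_{i\in H}g_i$.

Norms are Euclidean. We write $\gamma$ for the law $\mathcal N(0,I_d)$ and $\varphi_\omega$ for the density of $\mathcal N(0,\omega^2)$.

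### 2.2 Differential Privacy

We use Gaussian DP [19] with a small statistical error.

**Definition 1.** Two laws $P,P'$ are *$(\mu,\delta)$-close* if some Markov kernel maps $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ to laws within total variation $\delta$ of $P$ and $P'$, respectively. A mechanism is *$(\mu,\delta)$-private* if its output laws on neighboring datasets are $(\mu,\delta)$-close.

The Gaussian mechanism with sensitivity $\Delta$ is $(\Delta/\sigma,0)$-private. Under adaptive composition, the values of $\mu^2$ add [19], and so do the values of $\delta$. For $\varepsilon\le1$ and a sufficiently small $\mu=\Theta(\varepsilon/\sqrt{\ln(1/\delta)})$, Definition 1 implies $(\varepsilon,O(\delta))$-DP.

## 3 Problems and Existing Solutions

### 3.1 Problem Setting

**Attacker:** The attacker controls at most $f$ workers, chosen before the iteration starts. It has unlimited computing power and knows all honest inputs. In each round it sees all other messages before sending its own. It does not know randomness that has not yet been drawn.

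**Defender:** As in [1], the server is honest but curious. In particular, it draws its randomness as prescribed, after the inputs are fixed. Workers communicate only with the server and share no secrets. The entire transcript must be private for each worker, for every fixed strategy of the other workers.

Fix a constant $\xi\in(0,1/4]$. Constants in $O(\cdot)$ depend only on $\xi$.

**Assumption 1.** Inputs satisfy $\|g_i\|\le C$. Changing one record moves $g_i$ by at most $\Delta\le\sigma$.

**Assumption 2.** We have $f\le(\frac12-\xi)n$, and $\|g_i-g_j\|\le\nu$ for all $i,j\in H$, where $\nu\le2C$ is known.

Privacy will need only Assumption 1. Put $\tau=\sigma/\sqrt{n-f}$. This is the noise level when $n-f$ honest workers average their Gaussian uploads with no attacker present.

### 3.2 Existing Solutions

| Method | Attacker's shift | Cryptography |
|---|---|---|
| First-stage tests of [1], then averaging | order $\alpha\sigma\sqrt d$ | no |
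| Spectral aggregation [3] | $O(\sigma\sqrt{\alpha(1+d/n)})$ | no |
| Verifiable DP [9, 10, 11] | noise cannot be chosen | yes |
| **This work** | $O((\alpha+n^{-1/2})\sigma\sqrt L)$ | no |

*Table 1: Comparison when $\nu=0$.*

**1) Filtering noisy uploads.** The works [1, 2, 3, 5] apply tests or robust aggregation to noisy updates. Other work changes the trust model, using shared secret randomness [4] or a trusted server [6].

A test cannot certify noise. If it usually accepts Gaussian vectors, then it usually accepts some fixed vector, and the attacker can send that vector. The two tests of [1] are also invariant under permuting coordinates, so the attacker can align its vector with a target by sorting. The next theorem covers every rule that sees only the uploads.

**Theorem 1 (Limit of Filtering).** *Suppose honest workers upload independent $\mathcal N(g,\sigma^2I_d)$ vectors. Let $Y$ be any randomized function of the $n$ uploads whose conditional mean grows at most polynomially. If $\|\mathbb EY-g\|\le\beta$ for all $\|g\|\le C$ and all attacks by $f$ workers, then*
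$$\beta\ge\tfrac12\min\{C,\ \sigma\sqrt{fd}/n\}.$$

*Proof.* See Appendix A.1.

Ignoring the workers altogether gives $\beta=C$. So for large $d$, filtering gains at most a factor of two in worst-case bias.

**2) Restricting the uploads.** Cheu, Smith and Ullman [7] proved that manipulation is inherent in non-interactive local DP, and used public randomness to limit it. See also [8]. Cryptographic protocols let a party prove that it sampled its noise correctly [9, 10, 11]. Biswas and Cormode [9] show that their exact notion of verifiability is impossible against unbounded parties. Our notion allows a bounded shift and is therefore not subject to that result.

**3) Simulating a mechanism with shared randomness.** Our encoder starts from minimal random coding [12], which has been used to compress private mechanisms [13, 14]. Public dithering appears in [15]. These works aim to save communication or secret randomness for an honest sender. Random coding takes time exponential in the information sent, unless the input is split into independently coded chunks [14]. In our setting, each additional chunk would give the attacker additional choices.

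We borrow several other ideas. The change of measure in Lemma 1 follows the analyses of likelihood encoding and random binning [16, 17]. Merging and filtering lists along a tree goes back to Wagner [18]. The stopping argument in Lemma 3 is that of fully adaptive Gaussian composition [20]. Lemma 5 is a form of the Gaussian transport inequality [23].

## 4 Our Approach

### 4.1 Method Overview

The server sends each worker a random *challenge*, which defines a codebook of Gaussian vectors. An honest worker picks a codeword with probability proportional to its likelihood under $\mathcal N(g_i,\sigma^2I_d)$. We arrange that only polynomially many codewords are plausible for any given $g$. Choosing among $K$ Gaussian vectors can shift the noise by only about $\sigma\sqrt{\ln K}$, in any dimension.

The server does not know which codewords are plausible, but the other honest workers know this approximately. They audit each upload and vote.

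Three difficulties remain. The codebook is exponentially large. Privacy must hold although the server knows the codebook and the worker has few choices. The audits must be private too. We handle all three with a tree of hash constraints whose lengths the worker randomizes.

**Parameters:** For $\delta\in(0,1/2)$ and a large constant $c_0$, let
$$L=\Big\lceil c_0\ln\frac{n(2+C/\sigma)}{\delta}\Big\rceil,\qquad J=\max\Big\{1,\Big\lceil\frac{\nu^2}{\sigma^2L}\Big\rceil\Big\}.$$
Let $k$ be the least power of two that is at least $\max\{2,C^2/\sigma^2\}$. Put
$$A=100/\xi^2,\quad \omega=A^2\sqrt L,\quad r=2A^2L,\quad s=3r,\quad M=\lceil e^s\rceil,\quad x_0=A^3L.$$
Call a quantity *negligible* if it is $O(n^2Jk\,e^{-L/2})$. For large $c_0$, every negligible quantity below is at most $\delta/(nJk)$, and $6k\le e^{L/2}$.

### 4.2 Modifying the DP Protocol

**Challenge:** A challenge consists of $J$ independent complete binary trees, each with $k$ leaves. We describe one tree.

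- Each leaf carries $M$ independent *codewords* drawn from $\gamma$.
- Each internal node $v$ carries a uniform $\zeta_v\in[0,1)$ and a random hash function, all independent.

A *candidate* at a leaf is the index of a codeword. A candidate at an internal node $v$ is a triple $a=(a',a'',e)$, where $a',a''$ are candidates at its children and $e\in\mathbb Z$. Its *label* is $t=e+\zeta_v$. The *trace* of a candidate is the collection of all its codewords and labels.

The hash at $v$ is a uniformly random affine map over $\mathbb F_2$ with $\lceil2s/\ln2\rceil$ output bits. It is applied to a fixed-length encoding of the candidate, in which each integer $e$ is reduced modulo $\lceil4s\rceil$. Each hash value is uniform. The values of distinct candidates with all labels in $[0,2s]$ are pairwise independent.

Let $\ell(t)=\lceil t/\ln2\rceil$ for $t\in[0,2s]$, and $\ell(t)=0$ otherwise. Every leaf candidate is *valid*. A candidate $(a',a'',e)$ is valid if $a'$ and $a''$ are valid and the first $\ell(t)$ bits of its hash are zero.

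**Weights:** For an input $g$, put $\theta=g/(\sigma\sqrt{Jk})$, so that $\|\theta\|\le1$. A leaf candidate with codeword $y$ has weight
$$W_g=M^{-1}\exp\big(\langle y,\theta\rangle-\|\theta\|^2/2\big).$$
At an internal node, define
$$m_g=-s-\ln\big(W_g(a')W_g(a'')\big),\qquad W_g(a)=W_g(a')W_g(a'')\,\varphi_\omega(t-m_g)\,2^{\ell(t)}.\tag{1}$$
The factor $2^{\ell(t)}$ compensates for the hash constraint. The center $m_g$ keeps the weights near $e^{-s}$ at every level.

Let $P_g$ be the following law on traces. Codewords are independent $\mathcal N(\theta,I_d)$ vectors. Then, from the bottom up, each label is drawn from $\mathcal N(m_g,\omega^2)$.

**Lemma 1.** *For every node and every nonnegative measurable $\psi$,*
$$\mathbb E\sum_{a\ \mathrm{valid}}W_g(a)\,\psi(\mathrm{trace}(a))=\mathbb E_{P_g}\psi .$$

Hence $Q_g(d\mathcal R,a)=\Pr(d\mathcal R)\,\mathbf 1\{a\text{ valid}\}\,W_g(a)$ is a probability law on pairs of a tree $\mathcal R$ and a root candidate $a$. Under it, the trace has law $P_g$. Since $W_g$ is a function of the trace, the conditional law of $(\mathcal R,a)$ given the trace does not depend on $g$.

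A candidate is *$g$-typical* if $|\langle y-\theta,\theta\rangle|\le\sqrt{2L}$ at all its leaves and $|t-m_g|\le\omega\sqrt{2L}$ at all its internal nodes.

> **Algorithm 1: Encode$(g)$**
> 1. In each tree, list the valid $g$-typical candidates at every node, working from the leaves upward.
> 2. Draw one candidate from each root list, with probability proportional to $W_g$. Use $\bot$ if the list is empty.
> 3. Upload the $J$ results $\mathbf a=(a_1,\dots,a_J)$.

The server decodes an upload as
$$Y(\mathbf a)=\frac{\sigma}{\sqrt{Jk}}\times(\text{sum of its }Jk\text{ codewords}).$$
Under $Q_g^{\otimes J}$, this vector has law exactly $\mathcal N(g,\sigma^2I_d)$.

**Lemma 2.** *A $g$-typical candidate has all labels in $[0,2s]$ and weight in $[e^{-4r},e^{-2r}]$. The joint law of one tree and the candidate drawn from it is within total variation $\sqrt{20k}\,e^{-L/2}$ of $Q_g$. Algorithm 1 uses $d\,e^{O(L)}$ real-arithmetic operations in expectation.*

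The labels depend on $g$, so they could leak information. The next lemma shows that together they add only a $\xi$ fraction to the privacy cost.

**Lemma 3.** *Let $D=\|g-g'\|/(\sigma\sqrt J)$ and suppose $D^2\le L$. Then $P_g$ and $P_{g'}$ are $(\sqrt{1+\xi}\,D,\ 2ke^{-2x_0})$-close, and*
$$P_g\Big(|\ln W_g-\ln W_{g'}|>D^2+2D\sqrt{2x_0}\Big)\le3ke^{-2x_0}.$$

Lemmas 1–3 are proved in Appendices A.2–A.4.

### 4.3 First Stage: Certifying One Upload

The *deficiency* of an upload measures how implausible it is for an input $g$:
$$\mathrm{def}_g(\mathbf a)=\min\Big\{x_0,\ \max_{l\le J}\big(-\ln W_g(a_l)\big)\Big\}.$$
We set it to $x_0$ unless every $a_l$ is a valid root candidate with all labels in $[0,2s]$.

**Lemma 4.** *Fix inputs $g,g'$.*

*(a) If $\|g-g'\|\le\nu$, then $\mathrm{def}_{g'}(\mathrm{Encode}(g))\le x_0/2$, except with probability $O(Jke^{-L/2})$.*

*(b) If $\|g-g'\|\le\Delta$, then, except with probability $6Jke^{-x_0}$ over the challenge, every upload satisfies*
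$$|\mathrm{def}_g(\mathbf a)-\mathrm{def}_{g'}(\mathbf a)|\le3(\Delta/\sigma)\sqrt{2x_0}.$$

If $\mathrm{def}_g(\mathbf a)<x_0$, then $e^{Jx_0}\prod_lW_g(a_l)>1$. Sum over all valid uploads and apply Lemma 1 to the $J$ independent trees. However the attacker chooses $\mathbf a$, we obtain
$$\Pr\big(\mathrm{def}_g(\mathbf a)<x_0,\ Y(\mathbf a)\in S\big)\le e^{Jx_0}\,\mathcal N(g,\sigma^2I_d)(S)\quad\text{for all Borel }S.\tag{2}$$
A bound of this kind forces the upload to be close to genuine noise.

**Lemma 5.** *Let $U$ take values in a Polish space and $X$ in $\mathbb R^d$. Suppose $\Pr(X\in S\mid U)\le K\gamma(S)$ for all Borel $S$. Then, on an extension of the probability space, there is $Z\sim\gamma$ independent of $U$ such that*
$$\Pr\big(\|X-Z\|>2\sqrt{2(\ln K+L)}\big)\le e^{-L}.$$

This already gives the property described in [1, Section 4.7], with no assumption on the other workers.

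**Theorem 2 (Certified Upload).** *Take $\nu=C$, and let the server accept an upload when $\mathrm{def}_0(\mathbf a)<x_0$. An honest upload is accepted with probability at least $1-\delta$, and its decoding is within total variation $\delta$ of $\mathcal N(g,\sigma^2I_d)$. For an arbitrary upload, there is $z\sim\mathcal N(0,\sigma^2I_d)$ such that, with probability at least $1-\delta$, either the upload is rejected or*
$$\|Y(\mathbf a)-z\|=O(C+\sigma\sqrt L).$$

*Proof.* See Appendix A.5, which also proves Lemmas 4 and 5.

### 4.4 Second Stage: Auditing by Peers

Theorem 2 compares an upload with the zero vector, so it leaves a shift of order $C$. Comparing with an honest input reduces $C$ to $\nu$. By Lemma 4(b), that comparison has low sensitivity even when the attacker designed the upload. Put
$$q=\lceil2L/\xi^2\rceil,\qquad \sigma_{\rm vote}=5\sqrt{qx_0/\xi}.$$

> **Algorithm 2: Certified Aggregation**
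> 1. The server publishes an independent challenge for every worker.
> 2. Each worker $j$ uploads $\mathbf a_j=\mathrm{Encode}(g_j)$.
> 3. The server publishes the uploads and $q$ independent uniform shifts $u_1,\dots,u_q\in\mathbb Z_n$.
> 4. For each $j$ and $l$, worker $i=j+u_l$ votes for upload $j$ if $\mathrm{def}_{g_i}(\mathbf a_j)+\mathcal N(0,\sigma_{\rm vote}^2)<3x_0/4$, using fresh noise.
> 5. The server accepts the decodable uploads with more than $q/2$ votes. Let $N$ be their number. If $N<n-f$, it outputs $0$. Otherwise it draws $X_0\sim\gamma$ and outputs
> $$Y=\frac1N\sum_{j\text{ accepted}}Y(\mathbf a_j)+\sqrt{\tau^2-\sigma^2/N}\;X_0 .$$

## 5 Theoretical Guarantees

**Privacy guarantee:** Certification costs only a factor $1+\xi$.

**Theorem 3 (Privacy).** *Under Assumption 1, the transcript of Algorithm 2, including all challenges, is $((1+\xi)\Delta/\sigma,\delta)$-private for each honest worker. This holds whatever the other workers do.*

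*Proof.* See Appendix A.6.

**Utility and Byzantine resilience:** The following is our main result.

**Theorem 4 (Certified Aggregation).** *Under Assumptions 1 and 2, there is*
$$\beta=O\big(\alpha\nu+(\alpha+n^{-1/2})\,\sigma\sqrt L\big)$$
*with the following property. For every dimension $d$ and every attack, the output of Algorithm 2 can be written, on an extension of the probability space, as*
$$Y=\bar g+z+b,\qquad z\sim\mathcal N(0,\tau^2I_d),\qquad\Pr(\|b\|>\beta)\le\delta .$$
*Moreover, $\|\mathbb EY-\bar g\|\le\beta$. The expected number of operations is $d\cdot\mathrm{poly}(n,1+C/\sigma,1/\delta)$.*

*Proof.* See Appendix A.7.

The shift $b$ may depend on $z$. The term $n^{-1/2}\sigma\sqrt L$ is the size of the noise in a single direction, at confidence $1-e^{-L}$. The bound on $\|\mathbb EY-\bar g\|$ separates Algorithm 2 from every rule covered by Theorem 1.

**Training:** Let $F=\frac1h\sum_{i\in H}F_i$, and let $\Pi$ be the projection onto a closed convex set $\mathcal W$. Suppose the inputs $g_i=\nabla F_i(w)$ satisfy both assumptions for all $w\in\mathcal W$. Run $w_{t+1}=\Pi(w_t-\eta Y_t)$, where $Y_t$ is the output of Algorithm 2 at $w_t$. Define the reference run from the same starting point by
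$$w^{\rm ref}_{t+1}=\Pi\big(w_t^{\rm ref}-\eta(\nabla F(w_t^{\rm ref})+z_t)\big),\qquad z_t\sim\mathcal N(0,\tau^2I_d)\text{ independent}.$$
When $h=n-f$, this is ordinary private gradient descent by the honest workers alone.

**Theorem 5 (Training).** *A run of $T$ iterations is $((1+\xi)\sqrt T\Delta/\sigma,T\delta)$-private. For every attack, the two runs can be coupled so that the following hold for an event $E$ of probability at least $1-T\delta$.*

*(a) Suppose $F$ is $\lambda$-strongly convex with $\lambda\ge0$, its gradient is $L_F$-Lipschitz on $\mathbb R^d$, and $\eta\le1/L_F$. Then on $E$, for all $t\le T$,*
$$\|w_t-w_t^{\rm ref}\|\le\beta\min\{\eta t,1/\lambda\}.$$

*(b) Suppose $\mathcal W=\mathbb R^d$ and $F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\frac12u^\top\Sigma u$ for all $w,u$, where $0\preceq\Sigma\preceq L_FI$. If $\eta\le1/(6L_F)$, then*
$$\mathbb E\Big[\frac{\mathbf 1_E}T\sum_{t<T}\|\nabla F(w_t)\|^2\Big]\le\frac{4(F(w_0)-\inf F)}{\eta T}+6\eta\tau^2\operatorname{tr}\Sigma+3\beta^2 .$$

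*Proof.* See Appendix A.8.

Part (a) also covers backdoor attacks, which [1] left for future work. Suppose a classifier's score is 1-Lipschitz in $w$. On $E$, the two models agree on every input at which the reference margin exceeds $\beta/\lambda$. This includes inputs carrying triggers unknown to the server.

**Optimality:** The terms involving $\alpha$ are necessary.

**Theorem 6 (Lower Bound).** *Let $d=1$, $1\le f<n/2$, $\varepsilon\le\alpha/8$ and $\delta\le\varepsilon/n$. Consider any protocol with finitely many rounds in which workers' messages come from finite sets. Suppose it is $(\varepsilon,\delta)$-DP for each worker under input changes of size at most $\Delta$, whatever the others do. Then there are honest inputs in $[-C,C]$, within $\nu$ of each other, and an attack such that, with probability at least $1/3$,*
$$|Y-\bar g|=\Omega\big(\alpha\nu+\min\{C,\alpha\Delta/\varepsilon\}\big).$$

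*Proof.* See Appendix A.9, which extends the attack of [7] to interactive protocols.

Calibrated for $(\varepsilon,\delta)$-DP, the corresponding terms of Theorem 4 are $O(\alpha\nu+L\,\alpha\Delta/\varepsilon)$.

## 6 Conclusion

Privacy noise can be certified without cryptography. An unbounded attacker can then add only a dimension-free shift to attack-free private aggregation, and the size of that shift is nearly optimal.

The result has three limitations. The degree of the polynomial running time depends on $\xi$ and is far too large for practice. Privacy relies on the challenges being drawn honestly. Finally, the near-optimal shift in Theorem 4 uses an honest majority, although Theorem 2 does not.

## A Supplementary Material: Proofs

### A.1 Proof of Theorem 1

Assume $\beta\le C/2$. Let all workers upload $g+\sigma z_j$ with independent $z_j\sim\gamma$, and put $\psi(g)=\mathbb EY$. Then $\langle\psi(g),g/C\rangle\ge C/2$ on the sphere of radius $C$. By the divergence theorem, some $g$ in the ball has $\operatorname{div}\psi(g)\ge d/2$.

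Differentiating the Gaussian density gives $\operatorname{div}\psi(g)=\sigma^{-1}\sum_j\mathbb E\langle Y-g,z_j\rangle$. Let $B$ index the $f$ largest terms. Then
$$\mathbb E\Big\langle Y-g,\sum_{j\in B}z_j\Big\rangle\ge\frac{f\sigma d}{2n}.$$
Fixing the values $(z_j)_{j\in B}$ is an attack by $B$. So the conditional mean of $Y-g$ given these values has norm at most $\beta$. The left side is therefore at most $\beta\,\mathbb E\|\sum_Bz_j\|\le\beta\sqrt{fd}$. ∎

### A.2 Proof of Lemma 1

Suppose the node has $k'$ leaves below it. Let $\phi$ be the density of $\gamma$, and let $p_g$ be the density of $P_g$. By (1),
$$W_g(a)=p_g(\mathrm{trace}(a))\;\frac{\prod_v2^{\ell(t_v)}}{M^{k'}\prod_j\phi(y_j)} .$$
Fix the leaf indices and the integers $e_v$. The codewords are independent with density $\phi$. The labels are independent, with $t_v$ uniform on $[e_v,e_v+1)$. Given these, the candidate is valid with probability $\prod_v2^{-\ell(t_v)}$, since different nodes use independent hashes.

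This candidate therefore contributes $M^{-k'}\int p_g\psi$, where the integral is restricted to $t_v\in[e_v,e_v+1)$ for all $v$. Summing over the $M^{k'}$ index choices and all integers $e_v$ gives the claim. ∎

### A.3 Proof of Lemma 2

**Weights.** We show by induction that typical candidates satisfy $|\ln W_g+s|\le r$. At a leaf, the left side is at most $\frac32+\sqrt{2L}$.

At an internal node, the induction hypothesis gives $|m_g-s|\le2r$. Also $|t-m_g|\le\sqrt2A^2L\le r$. Hence $t\in[0,2s]$ and $e^t\le2^{\ell(t)}\le2e^t$. By (1),
$$|\ln W_g+s|\le|t-m_g|+|\ln\varphi_\omega(t-m_g)|+\ln2\le\sqrt2A^2L+L+\ln(2\omega\sqrt{2\pi})\le r.$$

**Total weight.** Let $T_v$ be the total weight of the list at $v$, and put $\epsilon_0=e^{-L}$. Under $P_g$, each node violates typicality with probability at most $2\epsilon_0$. Lemma 1 gives $1-4k\epsilon_0\le\mathbb ET_v\le1$.

At a leaf, $T_v$ is a sum of independent terms in $[0,e^{-2r}]$. Thus $\mathbb ET_v^2\le1+\epsilon_0$.

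Let $v$ be internal, with children $v',v''$, and condition on everything except its hash. Poisson summation gives, for every real $u$,
$$\sum_{e\in\mathbb Z}\varphi_\omega(e+u)\le1+2\sum_{j\ge1}\exp(-2\pi^2\omega^2j^2)\le1+\epsilon_0 .$$
So the conditional mean of $T_v$ is at most $(1+\epsilon_0)T_{v'}T_{v''}$. By pairwise independence, the conditional variance is at most $e^{-2r}$ times the conditional mean. The two subtrees are independent, so
$$\mathbb ET_v^2\le(1+\epsilon_0)^2\,\mathbb ET_{v'}^2\,\mathbb ET_{v''}^2+\epsilon_0 .$$
For the root total $T$, induction gives $\mathbb ET^2\le(1+\epsilon_0)^{6k}\le1+12k\epsilon_0$. Hence $\mathbb E(T-1)^2\le20k\epsilon_0$.

**Distance to $Q_g$.** Relative to the law of the tree, the encoder gives a listed candidate mass $W_g/T$, while $Q_g$ gives it mass $W_g$. The two laws therefore overlap in mass at least $\mathbb E\min\{T,1\}\ge1-\sqrt{20k\epsilon_0}$.

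**Time.** The list at $v$ has at most $e^{4r}T_v$ entries. An internal node thus examines at most $e^{8r}$ pairs in expectation, each with $O(L)$ labels. A leaf needs $O(Md)$ operations. Since $J,k\le e^{O(L)}$, the time bound follows. ∎

### A.4 Proof of Lemma 3

Assume $g\ne g'$, and put $\kappa=\|\theta-\theta'\|$, so that $D^2=k\kappa^2$. We work under $P_g$. Write $|v|$ for the number of leaves below $v$. Write $u\preceq v$ if $u$ lies in the subtree of $v$, and $u\prec v$ if also $u\ne v$.

**Step 1: the likelihood ratio.** Let $\Lambda_v=\ln W_g-\ln W_{g'}$ at node $v$. At the root, this is $\ln(dP_g/dP_{g'})$.

At a leaf, $\Lambda_v=c_vG_v+c_v^2/2$, where $c_v=\kappa$ and $G_v=\langle y-\theta,\theta-\theta'\rangle/\kappa$.

At an internal node, let $S_v$ be the sum of $\Lambda$ over its two children. Then $m_{g'}=m_g+S_v$, and (1) gives
$$\Lambda_v=S_v+c_vG_v+c_v^2/2,\qquad c_v=S_v/\omega,\quad G_v=(m_g-t)/\omega .$$
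Order the nodes with children before parents. Each $c_v$ is determined by earlier nodes, and $G_v$ is a standard normal variable independent of them. Put $V_v=\sum_{u\preceq v}c_u^2$. Then
$$\Lambda_v=\sum_{u\preceq v}c_uG_u+V_v/2 .$$
For any fixed set of nodes and any real $\lambda$, successive conditioning gives
$$\mathbb E\exp\Big(\lambda\sum c_uG_u-\tfrac{\lambda^2}2\sum c_u^2\Big)=1.\tag{3}$$

**Step 2: the total variance.** We claim that
$$V_v\le(1+\xi)\kappa^2|v|\tag{4}$$
holds for all $v$, except with probability $2ke^{-2x_0}$.

For an internal node $u$, let $\mathcal E_u$ be the event that (4) holds at every node strictly below $u$. Define
$$N_u=\sum_{v\prec u}c_vG_v,\qquad X_u=\mathbf 1_{\mathcal E_u}\frac{N_u^2}{8\kappa^2|u|}.$$
On $\mathcal E_u$ we have $\sum_{v\prec u}c_v^2\le2\kappa^2|u|$. So (3) gives $\mathbb E[\mathbf 1_{\mathcal E_u}e^{\lambda N_u}]\le e^{\lambda^2\kappa^2|u|}$. Averaging over $\lambda\sim\mathcal N(0,1/(4\kappa^2|u|))$ yields $\mathbb E[\mathbf 1_{\mathcal E_u}e^{X_u}]\le\sqrt2$. Therefore $\mathbb Ee^{X_u}\le1+\sqrt2<e$.

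Fix an internal node $v$ and a depth $j\ge0$ at which its descendants are internal. Their $2^j$ variables $X_u$ are independent. By Markov's inequality,
$$\sum_{u\text{ at depth }j\text{ below }v}X_u\le2^j+2x_0\tag{5}$$
except with probability $e^{-2x_0}$. There are at most $2k$ pairs $(v,j)$. Suppose (5) holds for all of them.

We prove (4) by induction. It holds at the leaves. If it holds strictly below $v$, then $\mathcal E_u$ holds for every internal $u\preceq v$. For such $u$ we have $|S_u|\le|N_u|+\kappa^2|u|$, and so
$$S_u^2\le16\kappa^2|u|X_u+2\kappa^4|u|^2 .$$
At depth $j$ we have $|u|=2^{-j}|v|$. Summing over that depth with (5), and using $\kappa^2|v|\le D^2$, gives at most
$$\kappa^2|v|\big(16+32x_02^{-j}+2D^22^{-j}\big).$$
Summing over $j$, we obtain
$$V_v\le\kappa^2|v|\Big(1+\frac{16\log_2k+64x_0+4D^2}{\omega^2}\Big).$$
The fraction is at most $(20+64A^3)/A^4\le\xi$. This proves (4).

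**Step 3: the tail bound.** Let $V$ and $\Lambda$ denote the root values. When $V\le2D^2$, we have $|\Lambda|\le D^2+|\sum c_vG_v|$. By (3) and Markov's inequality,
$$P_g\Big(V\le2D^2,\ \Big|\sum c_vG_v\Big|>2D\sqrt{2x_0}\Big)\le2e^{-2x_0}.$$
Together with Step 2 and $k\ge2$, this proves the tail bound.

**Step 4: closeness.** Put $\mu_1^2=(1+\xi)D^2$. Let $\tilde c_v=c_v$ if the sum of $c_u^2$ up to and including $v$ in our order is at most $\mu_1^2$. Otherwise let $\tilde c_v=0$. Identity (3) also holds for these coefficients. So we may define a law $P^*$ by
$$\frac{dP^*}{dP_g}=\exp\Big(-\sum\tilde c_vG_v-\tfrac12\sum\tilde c_v^2\Big).$$
It agrees with $P_{g'}$ on the event $\{V\le\mu_1^2\}$. As a function of the trace, $V$ is symmetric in $g$ and $g'$. Step 2 with the inputs exchanged shows that $P^*$ is within total variation $2ke^{-2x_0}$ of $P_{g'}$.

Append one more Gaussian coordinate to both $P_g$ and $P^*$, with squared coefficient $\mu_1^2-\sum\tilde c_v^2$. The squared coefficients now sum to exactly $\mu_1^2$. By (3), the log-likelihood ratio has law $\mathcal N(\mu_1^2/2,\mu_1^2)$ under the first law, and hence $\mathcal N(-\mu_1^2/2,\mu_1^2)$ under the second. It is a sufficient statistic. So a single kernel produces $P_g$ and $P^*$ from $\mathcal N(0,1)$ and $\mathcal N(\mu_1,1)$. ∎

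### A.5 Proofs of Lemmas 4 and 5 and Theorem 2

**Lemma 4(a).** The choice of $J$ gives $D^2\le L$. By Lemmas 2 and 3, except with probability $O(Jke^{-L/2})$, each $a_l$ is valid and $g$-typical, and
$$-\ln W_{g'}(a_l)\le4r+L+2\sqrt{2Lx_0}\le(8A^2+1+3A^{3/2})L\le x_0/2 .$$

**Lemma 4(b).** Here $D\le\Delta/\sigma\le1$. Put $\Gamma=3(\Delta/\sigma)\sqrt{2x_0}$, so that $\Gamma\ge D^2+2D\sqrt{2x_0}$. Call a tree *bad* if some valid root candidate has $\max\{W_g,W_{g'}\}>e^{-x_0}$ and $|\ln W_g-\ln W_{g'}|>\Gamma$. By Lemmas 1 and 3, a tree is bad with probability at most
$$e^{x_0}\,(P_g+P_{g'})\big(|\ln W_g-\ln W_{g'}|>\Gamma\big)\le6ke^{-x_0}.$$
If no tree is bad, replacing $g$ by $g'$ changes each $\min\{x_0,-\ln W_g(a_l)\}$ by at most $\Gamma$. The same holds for their maximum. ∎

**Lemma 5.** We use two classical results. Let $S^R$ be the closed $R$-neighborhood of $S$, and let $\Phi$ be the standard normal distribution function.

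- Gaussian isoperimetry [21]: $\gamma(S^R)\ge\Phi(\Phi^{-1}(\gamma(S))+R)$.
- Strassen's theorem [22]: let $\mathcal C$ be a closed relation between Polish spaces. If $P(S)\le P'(\mathcal C(S))+\eta$ for all closed $S$, then some coupling of $P$ and $P'$ puts mass at least $1-\eta$ on $\mathcal C$.

Take $R=2\sqrt{2(\ln K+L)}$, so that $\Phi(-R/2)\le e^{-L}/K$. If $\gamma(S)\le e^{-L}/K$, then $\Pr(X\in S\mid U)\le e^{-L}$. Otherwise $\gamma(S^R)\ge\Phi(R/2)\ge1-e^{-L}$. In both cases,
$$\Pr(X\in S\mid U)\le\gamma(S^R)+e^{-L}.$$
Apply this to each section of a closed set and integrate over $U$. This verifies Strassen's condition for $\mathrm{law}(U,X)$ and $\mathrm{law}(U)\otimes\gamma$, with the relation $\{u=u',\ \|x-z\|\le R\}$. Draw $Z$ given $(U,X)$ from the resulting coupling, and call the accompanying first coordinate $U'$.

It remains to make the first coordinates agree always. The two marginals of the part of the coupling outside the relation have the same law of the first coordinate. Couple them conditionally independently given that coordinate. This changes neither marginal and removes no mass from the relation. Now $U'=U$, so $Z$ is independent of $U$. ∎

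**Theorem 2.** The statements about honest uploads follow from Lemmas 2 and 4(a). For an arbitrary upload, let $X=Y(\mathbf a)/\sigma$ if it is accepted, and let $X$ be a fresh sample from $\gamma$ otherwise. By (2) with $g=0$, we have $\Pr(X\in S)\le(1+e^{Jx_0})\gamma(S)$. Apply Lemma 5 and put $z=\sigma Z$. The distance is $O(\sigma\sqrt{JL})=O(C+\sigma\sqrt L)$. ∎

### A.6 Proof of Theorem 3

Fix a worker $i$ and neighboring inputs $g,g'$. Put $\mu=\Delta/\sigma$.

First consider its challenge and upload. The laws $Q_g$ and $Q_{g'}$ arise from $P_g$ and $P_{g'}$ through one common kernel. Apply Lemmas 2 and 3 and compose over the $J$ trees. The two laws of this pair are $(\sqrt{1+\xi}\,\mu,\delta_1)$-close, with $\delta_1$ negligible.

The rest of the transcript depends on the input only through the $q$ votes of worker $i$. Let $\mathcal G$ be the event that all $n$ challenges satisfy the conclusion of Lemma 4(b). It depends only on the challenges and fails with negligible probability. Modify the execution on $g'$ so that the worker votes using $g$ whenever $\mathcal G$ fails. This changes the law of that execution negligibly.

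After this change, and given any previous messages, each vote is a function of a Gaussian mechanism with sensitivity at most $3\mu\sqrt{2x_0}$. The squared privacy parameters of the votes sum to at most
$$q\cdot18\mu^2x_0/\sigma_{\rm vote}^2\le\xi\mu^2 .$$
Composition gives the parameter $\sqrt{1+2\xi}\,\mu\le(1+\xi)\mu$, with negligible error. ∎

### A.7 Proof of Theorem 4

**Step 1: the votes are correct.** Condition on the challenges and uploads. Call an upload *good* if $\mathrm{def}_{g_i}\le x_0/2$ for all $i\in H$. Call it *unsupported* if $\mathrm{def}_{g_i}=x_0$ for all $i\in H$.

An honest voter rejects a good upload, or votes for an unsupported one, only if its noise has magnitude at least $x_0/4$. By Chebyshev's inequality, this has probability at most
$$16\sigma_{\rm vote}^2/x_0^2\le1200/(\xi^3A^3)\le\xi/2.$$
For a fixed upload of either kind, each of its $q$ votes is independently both honest and correct with probability at least $(\frac12+\xi)(1-\frac\xi2)\ge\frac12+\frac\xi2$. By Hoeffding's inequality, the decision is wrong with probability at most $e^{-q\xi^2/2}\le e^{-L}$.

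By Lemma 4(a), all honest uploads are good except with negligible probability. So the following event $\mathcal A$ fails with negligible probability: every honest upload is accepted, and every accepted upload $j$ has a *witness* $i(j)\in H$ with $\mathrm{def}_{g_{i(j)}}(\mathbf a_j)<x_0$. We take the smallest such index.

**Step 2: the honest noise.** Replace the challenge and upload of each honest worker $i$ by an independent sample from $Q_{g_i}^{\otimes J}$. By Lemma 2, the original and modified executions can be coupled to agree except with negligible probability. It suffices to construct $z$ in the modified execution. There,
$$X_H=\frac1{\sigma\sqrt h}\sum_{i\in H}\big(Y(\mathbf a_i)-g_i\big)$$
has law $\gamma$ and is independent of the Byzantine workers' challenges.

**Step 3: the Byzantine noise.** Let $B$ be the set of accepted Byzantine workers. If $\mathcal A$ holds and $B\ne\emptyset$, put
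$$X=\frac1{\sigma\sqrt{|B|}}\sum_{j\in B}\big(Y(\mathbf a_j)-g_{i(j)}\big).$$
Otherwise let $X$ be a fresh sample from $\gamma$.

Fix a nonempty value $B_0$ of $B$, a value of the witness map, and a Borel set $S$. Consider the event that $\mathcal A$ holds, these values occur, and $X\in S$. Its indicator is at most
$$e^{|B_0|Jx_0}\sum_{(\mathbf a_j)_{j\in B_0}\text{ valid}}\ \prod_{j\in B_0}\prod_{l\le J}W_{g_{i(j)}}(a_{j,l})\ \mathbf 1\Big\{\frac{\sum_{j\in B_0}(Y(\mathbf a_j)-g_{i(j)})}{\sigma\sqrt{|B_0|}}\in S\Big\}.$$
This expression depends only on the Byzantine workers' challenges. By Lemma 1, its expectation given $X_H$ is $e^{|B_0|Jx_0}\gamma(S)$. Sum over $B_0$ and the witness maps, and include the case of the fresh sample. This gives
$$\Pr(X\in S\mid X_H)\le(1+ne^{Jx_0})^f\,\gamma(S).$$
For $f\ge1$, Lemma 5 provides $Z\sim\gamma$, independent of $X_H$, with $\|X-Z\|=O(\sqrt{fJL})$ except with probability $e^{-L}$. For $f=0$, take $Z=X$. We construct $Z$ before drawing $X_0$, so $X_H$, $Z$ and $X_0$ are independent.

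**Step 4: the number of accepted uploads.** For each integer $p\in[h,n]$, the vector
$$z^{(p)}=\frac\sigma p\big(\sqrt h\,X_H+\sqrt{p-h}\,Z\big)+\sqrt{\tau^2-\sigma^2/p}\;X_0$$
has law $\mathcal N(0,\tau^2I_d)$. Let $\tilde z=z^{(N)}$ on $\mathcal A$, and $\tilde z=z^{(h)}$ otherwise. Although the attacker influences $N$, a union bound over $p$ gives $\Pr(\tilde z/\tau\in S)\le n\gamma(S)$. By Lemma 5, there is $z\sim\mathcal N(0,\tau^2I_d)$ with $\|\tilde z-z\|=O(\tau\sqrt L)$, except with probability $e^{-L}$.

**Step 5: the shift.** Put $b=Y-\bar g-z$. On $\mathcal A$,
$$b=\frac1N\sum_{j\in B}\big(g_{i(j)}-\bar g\big)+\frac{\sigma\sqrt{|B|}}N(X-Z)+(\tilde z-z).$$
Since $N\ge n/2$, except with negligible probability these three terms have norms at most $2\alpha\nu$, $O(\alpha\sigma\sqrt{JL})$ and $O(\sigma\sqrt{L/n})$. Also $\sigma\sqrt{JL}\le\nu+\sigma\sqrt L$. This proves the bound on $\|b\|$.

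**Step 6: the mean and the running time.** Fix a unit vector $v$. Every decoded upload satisfies $|\langle Y(\mathbf a),v\rangle|\le\sigma\sqrt{Jk}\max_y|\langle y,v\rangle|$, where the maximum ranges over all $e^{O(L)}$ codewords. Since $C\le\sigma\sqrt k$, it follows that $\mathbb E\langle b,v\rangle^2=O(\sigma^2JkL)$.

The exceptional event has probability at most $1/(nJk)$. By Cauchy–Schwarz, it contributes $O(\sigma\sqrt{L/n})$ to $|\mathbb E\langle b,v\rangle|$. Enlarging the constant in $\beta$ gives $\|\mathbb EY-\bar g\|\le\beta$.

The running time follows from Lemma 2, because each vote evaluates (1) only once per node. ∎

### A.8 Proof of Theorem 5

Privacy follows from Theorem 3 by composition.

Apply the proof of Theorem 4 in each iteration conditionally on the past, including the past in the variable $U$ of Lemma 5. This gives $Y_t=\nabla F(w_t)+z_t+b_t$, where $z_t\sim\mathcal N(0,\tau^2I_d)$ is independent of the past. Drive the reference run with the same $z_t$. Let $E$ be the event that $\|b_t\|\le\beta$ for all $t<T$.

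(a) The map $w\mapsto w-\eta\nabla F(w)$ is $(1-\eta\lambda)$-Lipschitz, and $\Pi$ is 1-Lipschitz. So on $E$,
$$\|w_{t+1}-w_{t+1}^{\rm ref}\|\le(1-\eta\lambda)\|w_t-w_t^{\rm ref}\|+\eta\beta .$$
Iterating proves the claim.

(b) Define $\tilde w_0=w_0$ and $\tilde w_{t+1}=\tilde w_t-\eta(\nabla F(\tilde w_t)+z_t+\tilde b_t)$, where $\tilde b_t=b_t\mathbf 1\{\|b_t\|\le\beta\}$. This sequence equals $w_t$ on $E$. Write $\nabla_t=\nabla F(\tilde w_t)$. Then
$$F(\tilde w_{t+1})\le F(\tilde w_t)-\eta\langle\nabla_t,\nabla_t+z_t+\tilde b_t\rangle+\tfrac32\eta^2\big(L_F\|\nabla_t\|^2+z_t^\top\Sigma z_t+L_F\beta^2\big).$$
Use $|\langle\nabla_t,\tilde b_t\rangle|\le(\|\nabla_t\|^2+\beta^2)/2$ and $\eta L_F\le1/6$. Taking expectations gives
$$\mathbb EF(\tilde w_{t+1})\le\mathbb EF(\tilde w_t)-\tfrac\eta4\,\mathbb E\|\nabla_t\|^2+\tfrac34\eta\beta^2+\tfrac32\eta^2\tau^2\operatorname{tr}\Sigma .$$
Summing over $t<T$ proves the claim. ∎

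### A.9 Proof of Theorem 6

It suffices to prove the two terms separately.

**The term $\alpha\nu$.** Let $f$ workers follow the protocol on input $\nu/2$, and the others on input $-\nu/2$. Either the first group is Byzantine or all workers are honest. The execution is the same in both cases, but the honest means differ by $\alpha\nu$. In one of the two cases, the error is at least $\alpha\nu/2$ with probability at least $1/2$.

**The privacy term.** Put $p=\alpha/8$, $\rho=\lfloor p/\varepsilon\rfloor\ge1$ and $g'=\min\{C,\rho\Delta\}$.

Describe a worker's strategy by the product $K(\pi)$ of the probabilities of its own messages along a local history $\pi$. Strategies are exactly the nonnegative functions with the following properties:

- $K(\emptyset)=1$.
- $K$ is unchanged when the worker receives a message.
- $\sum_uK(\pi u)=K(\pi)$ when the worker sends a message $u$.

For fixed behavior of the other parties, the execution has law $K\,d\lambda$, where the measure $\lambda$ does not depend on $K$.

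Let $K_0$ and $K_1$ be the honest strategies on inputs $0$ and $g'$. Put $S=K_1-(1-p)K_0$, with positive and negative parts $S^+$ and $S^-$. Group privacy over $\rho$ steps, together with $(1-p)e^{\rho\varepsilon}\le1$, gives $\int S^-d\lambda\le\rho\delta$.

Define $\tilde S(\emptyset)=p$. Keep $\tilde S$ unchanged when a message is received. When a message is sent, put
$$\tilde S(\pi u)=\tilde S(\pi)\,\frac{S^+(\pi u)}{\sum_{u'}S^+(\pi u')},\qquad\text{with }0/0=0 .$$
The denominator is at least $S^+(\pi)$. By induction, $0\le\tilde S\le S^+$, and $\tilde S/p$ is a strategy. Both $S$ and $\tilde S$ integrate to $p$, so
$$\tfrac12\int|S-\tilde S|\,d\lambda\le\int S^-d\lambda\le\rho\delta .$$

Now replace $K_1$ by $(1-p)K_0+\tilde S$ for one worker at a time. In total, the output law changes by at most $n\rho\delta\le1/16$. In the resulting execution, each worker is independently Byzantine with probability $p$, and is otherwise honest with input $0$. By Markov's inequality, at most $f$ workers are Byzantine with probability at least $7/8$.

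Suppose the error were below $g'/2$ with probability more than $2/3$ in every admissible execution. In the mixed execution we would then have $\Pr(Y<g'/2)>\frac78\cdot\frac23$ and $\Pr(Y>g'/2)>\frac23-\frac1{16}$. These bounds sum to more than one, a contradiction. Finally, $g'=\Omega(\min\{C,\alpha\Delta/\varepsilon\})$. ∎
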